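\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\G}{\mathsf{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\title{\bf The Metropolis-adjusted Langevin algorithm does not tunnel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for the Metropolis-adjusted Langevin algorithm (MALA) on nonconvex targets are commonly stated in terms of a Cheeger constant. This constant measures how hard it is for a continuous path to cross a cut. MALA, however, moves by jumps, and in high dimension these jumps are much longer than the scale on which the target is smooth. We ask whether MALA can use its jumps to cross a cut faster than the Cheeger constant predicts.

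We show that it cannot. Suppose the log-density has $M$-Lipschitz gradient and the step size satisfies $\eta^2M\le c_0$ for a universal constant $c_0$. Then the stationary flow of MALA across every cut is $O(\eta)$ times the boundary measure of the cut, with no dependence on the dimension $d$. This bounds the conductance, restricted conductance and spectral gap of MALA from above on every such target, and gives lower bounds on mixing and hitting times. The step-size condition is optimal up to the value of $c_0$. The Metropolis correction is essential: we give a smooth target with a barrier that the unadjusted algorithm crosses in $O(\eta^{-4})$ steps, while MALA needs $e^{\Omega(\eta^2d)}$ steps.

The main technical result is a dimension-free Gaussian bound, of Davies--Gaffney type, on the flow between two sets. It holds for any Metropolis chain whose Gaussian proposal has a drift with Lipschitz constant less than $2$. For MALA this is the entire stability range of the leapfrog integrator.
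\end{abstract}

\tableofcontents

\section{Introduction}

Markov chains are a standard tool for sampling from a density $\pi\propto e^{-U}$ on $\R^d$ and for finding approximate minimizers of $U$. When $U$ is nonconvex, their running time is usually governed by bottlenecks, that is, sets $S$ whose boundary measure $\pi^+(S)$ is small compared to $\pi(S)$. The smallest such ratio is the Cheeger constant $\psi_\pi$.

The unadjusted Langevin algorithm (ULA) moves from $x$ to $x+\eta V-\frac12\eta^2\nabla U(x)$, where $V\sim N(0,I_d)$. MALA treats this point as a proposal and accepts it according to the Metropolis--Hastings rule. Mangoubi and Vishnoi \cite{MV} analyze MALA on nonconvex targets through a lower bound of order $\eta\psi_\pi$ on its conductance. They analyze it as an optimizer in the same way, using the restricted Cheeger constant $\hat\psi_\pi$ of \cite{ZLC}. Such results say that good isoperimetry is sufficient for MALA to be fast. We ask whether it is necessary, target by target.

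\begin{problem}\label{prob:sampling}
Can the conductance of MALA on a smooth target be much larger than $\eta\psi_\pi$?
\end{problem}

\begin{problem}\label{prob:opt}
Can MALA, started from $\pi$ conditioned on a set $S$, leave $S$ in far fewer than $\pi(S)/(\eta\,\pi^+(S))$ steps?
\end{problem}

\noindent
We refer to either behavior as \emph{tunneling}. There is a simple reason to expect it in high dimension. One step has length about $\eta\sqrt d$. If $\nabla U$ is $M$-Lipschitz, the value of $U$ in the middle of a segment of this length can exceed its values at both ends by $\eta^2Md/8$. For $M=1$ and the step size $\eta\approx d^{-1/3}$ of \cite{MV}, a step can therefore pass over points where the density is smaller by a factor $e^{\Omega(d^{1/3})}$. The Metropolis rule looks only at the two ends of the step.

\paragraph{Our contributions.}
We answer both problems in the negative. Whenever $\eta^2M$ is below a universal constant, MALA started at $X_0\sim\pi$ satisfies
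\[
\Prob(X_0\in S,\ X_1\notin S)\le C_0\,\eta\,\pi^+(S)\qquad\text{for every Borel set }S,
\]
where $C_0$ is universal. Likewise, its Dirichlet form is at most $C_0\eta^2$ times that of the Langevin diffusion (Theorems \ref{thm:sampling} and \ref{thm:opt}). We assume nothing about third derivatives, tails or the acceptance probability, and we allow a convex constraint. The results hold for every reversible acceptance rule and every $1$-Lipschitz drift. In particular, replacing $\nabla U$ in the proposal by the gradient of a smoothed potential does not produce tunneling.

The intuition above is nevertheless correct for the unadjusted algorithm. We construct a target with $M=O(1)$ and a cut of boundary measure $e^{-\Omega(\eta^2d)}$ which ULA crosses in $O(\eta^{-4})$ steps (Theorem \ref{thm:ula}). At $\eta=d^{-1/3}$, adding the Metropolis correction raises the crossing time from $O(d^{4/3})$ to $e^{\Omega(d^{1/3})}$. We also show that MALA itself can tunnel once $\eta^2M$ exceeds a large constant (Theorem \ref{thm:large}).

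Our upper bounds rest on the inequality
\[
\Prob(X_0\in A,\ X_1\in B)\le\sqrt{\pi(A)\pi(B)}\;e^{-c\,\dist(A,B)^2/\eta^2}
\]
(Theorem \ref{thm:gaussian}). It says that, as far as the flow between two sets is concerned, a step has length $\eta$ rather than $\eta\sqrt d$.

\section{Previous results}

\paragraph{Previous lower bounds on the conductance.}
For $M=O(1)$ and third- and fourth-order smoothness constants $C_3=O(\sqrt d)$ and $C_4=O(d)$, \cite{MV} gives a warm-start mixing bound of order $d^{2/3}\psi_\pi^{-2}$, up to logarithms, together with a hitting-time bound in terms of $\hat\psi_\pi$. Building on \cite{Chewi,WSC}, Chen and Gatmiry \cite{CG} show without higher-order assumptions that the $s$-conductance of lazy MALA, which disregards sets of mass below $s$, is $\Omega(\eta\psi_\pi)$ for $\eta^2$ up to about $1/(M\sqrt d)$. Spectral gap lower bounds for related chains appear in \cite{ALPW,Qin}, and \cite{Transfer} transfers Poincar\'e inequalities from the diffusion to Markov chains. Our inequalities go in the opposite direction.

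\paragraph{Previous upper bounds on the conductance.}
The mixing-time lower bounds for MALA in \cite{Chewi,LSTlower,WSC} concern specially constructed log-concave targets. Bandeira, Maillard, Nickl and Wang \cite{BMNW} prove exponential hitting times for MALA on certain posteriors, by exhibiting an annulus of small mass that the steps are too short to jump over. In fixed dimension, the small-step spectrum of Metropolis chains and related random walks is compared with that of a diffusion in \cite{DLM,BHM}.

The closest result is due to Mangoubi, Pillai and Smith \cite[Corollary 2]{MPS}. For Hamiltonian Monte Carlo with \emph{exact} trajectories of duration $T$, they bound the flow out of $S$ by $\frac12T\pi^+(S)$. Their proof counts the boundary crossings of a continuous path which has law $\pi$ at all times. Ledoux \cite{Ledoux94} proves a similar bound for the heat semigroup in his proof of Buser's inequality. MALA is one leapfrog step followed by a Metropolis correction, and it comes with no such path. To our knowledge, no dimension-free bound of this form was known for MALA.

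\paragraph{Previous off-diagonal bounds.}
For reversible diffusions, the analogue of Theorem \ref{thm:gaussian} is the Davies--Gaffney inequality \cite{Davies}. It implies our theorem when the proposal is itself a heat or Ornstein--Uhlenbeck kernel, as for random walk Metropolis. For a nonlinear drift the proposal is in general not reversible. The Carne--Varopoulos bound \cite{Carne,Varopoulos} applies to reversible chains with bounded jumps, but it measures distance in units of the jump length, which here is about $\eta\sqrt d$.

\section{Algorithms}

\subsection{Sampling algorithm}
Fix a probability density $\pi$ on $\R^d$, a step size $\eta>0$ and a drift $b:\R^d\to\R^d$. Let $q(x,\cdot)$ be the density of $N(x+b(x),\eta^2I_d)$.

\begin{definition}[adjusted chain]
From the state $X_i$, an adjusted chain proposes $\hat X_{i+1}\sim q(X_i,\cdot)$. It moves there with probability $\alpha(X_i,\hat X_{i+1})$ and otherwise stays at $X_i$. The acceptance rule $\alpha$ is any measurable $[0,1]$-valued function for which
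\[
F(x,y):=\pi(x)\,q(x,y)\,\alpha(x,y)
\]
is symmetric in $x$ and $y$. We denote the transition kernel by $K$.
\end{definition}

\noindent
MALA is the adjusted chain with
\begin{equation}\label{eq:mala}
b=-\tfrac12\eta^2\nabla U,\qquad \alpha(x,y)=\min\Big(1,\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\Big).
\end{equation}
Its lazy version and random walk Metropolis ($b=0$) are also adjusted chains. ULA uses the drift in \eqref{eq:mala} and accepts every proposal, so in general it is not one.

\subsection{Constrained optimization algorithm}
To minimize $U$ over $\mathsf S\subseteq\R^d$, Algorithm 2 of \cite{MV} runs MALA, rejects in addition every proposal outside $\mathsf S$, and returns the best point visited. Its trajectory is the adjusted chain \eqref{eq:mala} with $\pi\propto e^{-U}\mathbf 1_{\mathsf S}$.

\section{Assumptions and notation}

\subsection{Smoothness assumptions}

\begin{assumption}[Lipschitz drift ($L\ge0$)]\label{as:drift}
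The map $b$ is $L$-Lipschitz on $\R^d$.
\end{assumption}

\begin{assumption}[bounded nonconvexity ($M\ge0$)]\label{as:target}
We have $\pi\propto e^{-U}\mathbf 1_{\mathsf S}$, where $\mathsf S\subseteq\R^d$ is convex with nonempty interior and $U(x)+\frac M2\|x\|^2$ is convex on $\mathsf S$.
\end{assumption}

\noindent
If $\nabla U$ is $M$-Lipschitz on $\R^d$ and $\mathsf S$ is convex, MALA satisfies both assumptions, with $L=\frac12\eta^2M$.

\subsection{Cheeger constants}
All sets are Borel. Let $S_\epsilon:=\{x:\dist(x,S)\le\epsilon\}$ and $\pi^+(S):=\liminf_{\epsilon\downarrow0}\pi(S_\epsilon\setminus S)/\epsilon$. The \emph{flow} between two sets is $F(A,B):=\int_A\int_BF(x,y)\,\dd y\,\dd x$. It is at most $\min(\pi(A),\pi(B))$, and for disjoint sets it equals $\Prob(X_0\in A,X_1\in B)$ when $X_0\sim\pi$. The Cheeger constant and the conductance are
\[
\psi_\pi:=\inf_{0<\pi(S)\le\frac12}\frac{\pi^+(S)}{\pi(S)},\qquad
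\Psi_K:=\inf_{0<\pi(S)\le\frac12}\frac{F(S,S^c)}{\pi(S)}.
\]
The restricted versions $\hat\psi_\pi(\mathcal V)$ and $\hat\Psi_K(\mathcal V)$ are the infima of the same ratios over $S\subseteq\mathcal V$ with $\pi(S)>0$. The spectral gaps of the diffusion and of the chain are
\[
\lambda_\pi:=\inf_f\frac{\int\|\nabla f\|^2\dd\pi}{\Var_\pi f},\qquad
\lambda_K:=\inf_f\frac{\frac12\E|f(X_1)-f(X_0)|^2}{\Var_\pi f},
\]
where $X_0\sim\pi$ and $f$ ranges over bounded Lipschitz functions of positive variance.

\subsection{Other notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The Jacobian of a vector field $\xi$ is $\nabla\xi$. The standard normal distribution function is $\Phi$, and $\pi(\cdot\,|\,S)$ is $\pi$ conditioned on $S$.

\section{Main results}

\subsection{Main theorems for sampling and optimization}

\begin{theorem}[sampling]\label{thm:sampling}
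There are universal constants $c_0\in(0,1)$ and $C_0$ with the following property. Let an adjusted chain satisfy Assumption \ref{as:drift} with $L\le1$ and Assumption \ref{as:target} with $\eta^2M\le c_0$. Let $X_0\sim\pi$. Then for every bounded Lipschitz function $f$ and $p\in\{1,2\}$,
\begin{equation}\label{eq:main}
\E|f(X_1)-f(X_0)|^p\le C_0\,\eta^p\int\|\nabla f\|^p\,\dd\pi.
\end{equation}
Moreover, $F(S,S^c)\le C_0\eta\,\pi^+(S)$ for every set $S$, and
\[
\Psi_K\le C_0\,\eta\,\psi_\pi,\qquad\lambda_K\le C_0\,\eta^2\lambda_\pi.
\]
\end{theorem}

\noindent
The theorem applies to MALA whenever $\nabla U$ is $M$-Lipschitz, $\mathsf S$ is convex and $\eta^2M\le c_0$. It answers Problem \ref{prob:sampling}: on no such target is the conductance of larger order than the bound $\eta\psi_\pi$ used in \cite{MV,CG}. If $\pi$ is log-concave, then $\lambda_\pi=O(\psi_\pi^2)$ by the Buser--Ledoux inequality \cite{Ledoux04}, so the relaxation time $1/\lambda_K$ is $\Omega(\eta^{-2}\psi_\pi^{-2})$. The next theorem answers Problem \ref{prob:opt}.

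\begin{theorem}[optimization]\label{thm:opt}
Under the assumptions of Theorem \ref{thm:sampling}, we have $\hat\Psi_K(\mathcal V)\le C_0\eta\,\hat\psi_\pi(\mathcal V)$ for every set $\mathcal V$. If $\pi(S)>0$ and $X_0\sim\pi(\cdot\,|\,S)$, then for every integer $\mathcal I\ge0$,
\begin{equation}\label{eq:escape}
\Prob(X_i\notin S\text{ for some }i\le\mathcal I)\le C_0\,\mathcal I\,\eta\,\frac{\pi^+(S)}{\pi(S)}.
\end{equation}
In particular, let $\mathcal U\subseteq\mathsf S$ satisfy $0<\hat\psi_\pi(\mathsf S\setminus\mathcal U)<\infty$. Then there is a set $S\subseteq\mathsf S\setminus\mathcal U$ such that, from this start and with probability at least $\frac12$,
\[
\inf\{i:X_i\in\mathcal U\}>\frac1{4C_0\,\eta\,\hat\psi_\pi(\mathsf S\setminus\mathcal U)}.
\]
\end{theorem}

\noindent
The start in \eqref{eq:escape} is $\pi(S)^{-1}$-warm, meaning that its density is at most $\pi(S)^{-1}\pi$. If $\pi(S)\le\frac12$, the chain remains at total variation distance at least $\frac14$ from $\pi$ for as long as the right-hand side of \eqref{eq:escape} is at most $\frac14$.

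Both theorems are consequences of the following bound, in which the density $\pi$ is arbitrary.

\begin{theorem}[Gaussian bound on the flow]\label{thm:gaussian}
For every $L<2$ there is $c(L)\in(0,1)$, depending only on $L$, such that every adjusted chain satisfying Assumption \ref{as:drift} obeys
\[
F(A,B)\le\sqrt{\pi(A)\pi(B)}\,\exp\Big(-c(L)\frac{\dist(A,B)^2}{\eta^2}\Big)\qquad\text{for all }A,B\subseteq\R^d.
\]
\end{theorem}

\begin{remark}
For MALA, the condition $L<2$ reads $\eta\sqrt M<2$, the stability condition of the leapfrog integrator. It cannot be relaxed. Take $\pi=N(0,1)$ and $\eta=2$, so that $L=2$ and the proposal is $N(-x,4)$. For $A=[t,t+1]$ and $B=-A$ we have $F(A,B)=\Omega(e^{-(t+1)^2/2})=\Omega(e^{-t}\pi(A))$, although $\dist(A,B)=2t$.
\end{remark}

\subsection{Applications}

\paragraph{The cost of the Metropolis correction.}
Combining Theorem \ref{thm:opt} with a direct analysis of ULA separates the two algorithms.

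\begin{theorem}\label{thm:ula}
There are universal constants $c,C>0$ for which the following holds as $d\to\infty$. Let $C\frac{\log d}d\le\eta^2\le c$. There are a smooth $U:\R^d\to\R$ with $C$-Lipschitz gradient and disjoint half-spaces $S$ and $\mathcal U$, with $\pi(S)=\frac12+o(1)$ and $\pi(\mathcal U)=\frac14+o(1)$, such that from $X_0\sim\pi(\cdot\,|\,S)$:
\begin{enumerate}
\item ULA with step size $\eta$ reaches $\mathcal U$ within $C\eta^{-4}$ steps, with probability $1-o(1)$;
\item MALA with any step size at most $\sqrt c$ stays in $S$ for $e^{c\eta^2d}$ steps, with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\noindent
The potential in this theorem also satisfies
\[
|\nabla^3U(x)[u,v,w]|=O(\sqrt d)\,\|u\|_\infty\|v\|_\infty\|w\|,\qquad
|\nabla^4U(x)[u,u,u,u]|=O(d)\,\|u\|_\infty^4.
\]
Thus the separation occurs at the values $M=O(1)$, $C_3=O(\sqrt d)$, $C_4=O(d)$ singled out in \cite{MV}.

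\paragraph{Tunneling with large steps.}
The condition $\eta^2M\le c_0$ is needed, up to the value of the constant.

\begin{theorem}\label{thm:large}
Let $d=1$, $\eta^2=2$ and $S=(-\infty,0)$. For every $\Lambda\ge1$ and $R\ge2$ there is a smooth even $U$ with $|U''|=O(\Lambda)$ and $\pi^+(S)\le e^{-\Lambda R^2}$ such that MALA, started from $\pi(\cdot\,|\,S)$, leaves $S$ within $e^{3R^2}$ steps with probability tending to $1$ as $R\to\infty$.
\end{theorem}

\noindent
For fixed $\Lambda>3$ this violates \eqref{eq:escape}, whatever the constant $C_0$. We have not optimized our constants, and we do not determine the exact value of $\eta^2M$ at which tunneling begins.

\section{Technical overview}

\subsection{Proof of the Gaussian bound}

\paragraph{Conditioning on a crossing.}
Let $\gamma$ be the law of an accepted move $(x,y)$, conditioned on $x\in A$ and $y\in B$. As in Marton's approach to concentration \cite{Marton}, we bound $\dist(A,B)$ by the square root of the entropy cost of this conditioning. Since $F$ is symmetric, it is dominated both by $\pi(x)q(x,y)$ and by $\pi(y)q(y,x)$. So under $\gamma$, up to the entropy cost, $y$ is Gaussian given $x$ and $x$ is Gaussian given $y$. Each statement yields an approximate integration by parts formula, by a change of variables of the kind used in \cite{Talagrand}. Together they allow integration by parts in all $2d$ variables, with a formula that involves no derivative of $b$ (Lemma \ref{lem:parts}). This is why third derivatives of $U$ never appear. Combining a forward and a backward description of one step is in the spirit of Lyons and Zheng \cite{LZ}.

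\paragraph{Using antisymmetry.}
We need to bound $\E_\gamma[w(y)-w(x)]$ for a $1$-Lipschitz function $w$. Following the generator approach to Stein's method \cite{Barbour}, we evolve this test function under a diffusion on pairs $(x,y)$ which approximately preserves $\gamma$. The diffusion contracts the difference $y-x$ when $L<2$. It need not mix in the midpoint, and we slow its motion in the midpoint at an exponential rate. The test function stays odd under $x\leftrightarrow y$ and becomes flat in $y-x$, so it tends to zero (Lemma \ref{lem:test}).

\paragraph{Regularizing the test function.}
The integration by parts formula needs a vector field with small Lipschitz constant, and its error contains a squared Frobenius norm, which could be of order $d$. We handle both points with the Lasry--Lions regularization \cite{LL}. As for convex envelopes in \cite{ALL}, the regularized function inherits a second-order inequality from the original one. This inequality has a gain which cancels the Frobenius term (Lemma \ref{lem:LL}). We choose the regularization scales so that the remaining errors are integrable in time.

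\subsection{Proofs for sampling and optimization}
Let $Z$ be a sample $X\sim\pi$ plus Gaussian noise of scale a large multiple of $\eta$. The best rule for guessing from $Z$ whether $X$ lies in $A$ or in $B$ defines a Lipschitz function on $\R^d$. We slice $A$ and $B$ along its level sets and apply Theorem \ref{thm:gaussian} to each pair of slices. This bounds $F(A,B)$ by the error probability of the rule (Lemma \ref{lem:overlap}). When $\eta^2M$ is small, the law of $X$ given $Z$ is strongly log-concave, and its Poincar\'e inequalities give \eqref{eq:main}. The hitting-time bounds then follow from a union bound.

\section{Defining the crossing measure}\label{sec:crossing}

In Sections \ref{sec:crossing}--\ref{sec:gaussian} we take $\eta=1$. This loses nothing, since rescaling space replaces $b$ by $x\mapsto b(\eta x)/\eta$, which has the same Lipschitz constant. Fix bounded sets $A,B$ with $F(A,B)>0$, and define
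\[
\gamma(x,y):=\frac{F(x,y)\mathbf 1_{A\times B}(x,y)}{F(A,B)},\qquad
\mathcal E:=\log\frac{\pi(A)\pi(B)}{F(A,B)^2}\ge0.
\]
Then $\gamma$ is a probability density on $\R^{2d}$ with bounded support. Define the vector field
\[
\Gamma(x,y)=(\Gamma_1,\Gamma_2):=\big(x-y-b(y),\ y-x-b(x)\big).
\]

\begin{lemma}[approximate integration by parts]\label{lem:parts}
If $\zeta:\R^{2d}\to\R^{2d}$ is $\frac12$-Lipschitz, then
\[
\E_\gamma\Big[\langle\Gamma,\zeta\rangle-\dv\zeta-\tfrac12\|\zeta\|^2-\|\nabla\zeta\|_F^2\Big]\le\mathcal E.
\]
\end{lemma}

\begin{proof}
Write $\zeta=(\zeta_1,\zeta_2)$ and $J:=\nabla_y\zeta_2$. The matrix $J$ exists almost everywhere, and $\|J\|\le\frac12$. For fixed $x$, the map $y\mapsto y-\zeta_2(x,y)$ is a bi-Lipschitz bijection of $\R^d$. By the change of variables formula, the positive function
\[
\varrho(x,y):=\frac{q(x,y-\zeta_2(x,y))}{q(x,y)}\det(I-J)
\]
satisfies $\int q(x,y)\varrho(x,y)\,\dd y=1$. Since $F(x,y)\le\pi(x)q(x,y)$, Jensen's inequality gives
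\[
\E_\gamma\log\varrho\le\log\E_\gamma\varrho\le\log\frac{\pi(A)}{F(A,B)}.
\]
For $k\ge2$ we have $|\tr J^k|\le2^{2-k}\|J\|_F^2$. Hence $\log\det(I-J)=-\sum_{k\ge1}\frac1k\tr J^k\ge-\tr J-\|J\|_F^2$, and
\[
\log\varrho\ge\langle\Gamma_2,\zeta_2\rangle-\tfrac12\|\zeta_2\|^2-\dv_y\zeta_2-\|\nabla_y\zeta_2\|_F^2.
\]
By symmetry we also have $F(x,y)\le\pi(y)q(y,x)$. The same argument in the variable $x$ gives
\[
\E_\gamma\Big[\langle\Gamma_1,\zeta_1\rangle-\tfrac12\|\zeta_1\|^2-\dv_x\zeta_1-\|\nabla_x\zeta_1\|_F^2\Big]\le\log\frac{\pi(B)}{F(A,B)}.
\]
Add the two bounds and use $\|\nabla_x\zeta_1\|_F^2+\|\nabla_y\zeta_2\|_F^2\le\|\nabla\zeta\|_F^2$.
\end{proof}

\section{Bounding the gradient of the test function}

Fix $\epsilon>0$. By mollification, choose an $L$-Lipschitz map $\bar b$ and a $1$-Lipschitz function $w$, both smooth with bounded derivatives of all positive orders, such that $\|\bar b-b\|\le\epsilon$ and $|w-\dist(\cdot,A)|\le\epsilon$ everywhere.

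Write $z=(x,y)$, and let $Pz:=\frac12(x-y,y-x)$. This is an orthogonal projection whose kernel is the diagonal $\{x=y\}$. Define
\[
\bar\Gamma(z):=2Pz-\mathbf b(z),\qquad\mathbf b(x,y):=(\bar b(y),\bar b(x)).
\]
Then $\mathbf b$ is $L$-Lipschitz, $\bar\Gamma$ is $4$-Lipschitz, and $\|\bar\Gamma-\Gamma\|\le2\epsilon$. For $t\ge0$ set
\[
\kappa:=1-\tfrac L2\in(0,1],\qquad s_t:=e^{-\kappa t},\qquad D_t:=(I-P)+s_t^{-1}P,
\]
and consider the diffusion generators
\[
\mathcal A_tg:=s_t\big[\tr(D_t\nabla^2g)-\langle\bar\Gamma,D_t\nabla g\rangle\big].
\]
Let $g_t$ be the solution, given by Lemma \ref{lem:kolmogorov}, of
\begin{equation}\label{eq:pde}
\partial_tg_t=\mathcal A_tg_t,\qquad g_0(x,y)=w(y)-w(x).
\end{equation}

\begin{lemma}\label{lem:test}
Let $\G:=3\sqrt2\,\kappa^{-1}e^{6/\kappa^2}$. For all $t\ge0$ and $z\in\R^{2d}$,
\[
\|D_t\nabla g_t(z)\|\le\G,\qquad|g_t(z)|\le\G\,s_t\|Pz\|.
\]
\end{lemma}

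\begin{proof}
Differentiate \eqref{eq:pde} in $z$ and use $s_tPD_t=P$. With $\mathcal A_t$ acting on each coordinate, this gives
\begin{equation}\label{eq:gradpde}
\partial_t\nabla g_t=\mathcal A_t\nabla g_t-2P\nabla g_t+s_t(\nabla\mathbf b)^\top D_t\nabla g_t.
\end{equation}
Let $\ell(t):=\sup_z\|(I-P)\nabla g_t\|$ and $m(t):=s_t^{-1}\sup_z\|P\nabla g_t\|$. These functions are locally bounded, and $\ell(0),m(0)\le\sqrt2$. We have $\|D_t\nabla g_t\|\le\ell+m$, so the last term in \eqref{eq:gradpde} has norm at most $Ls_t(\ell+m)$.

Apply \eqref{eq:duhamel} to $\langle e,\nabla g_t\rangle$ for unit vectors $e$ in the kernel of $P$, and then for unit vectors in its range. We obtain
\[
\ell(t)\le\sqrt2+L\int_0^ts_\tau(\ell+m)\,\dd\tau,\qquad
s_tm(t)\le\sqrt2\,e^{-2t}+L\int_0^te^{-2(t-\tau)}s_\tau(\ell+m)\,\dd\tau.
\]
The kernels are nonnegative, so by iteration $\ell\le\bar\ell$ and $m\le\bar m$, where $\bar\ell,\bar m$ solve the corresponding equalities. Since $2-L=2\kappa$, these equalities read
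\[
\bar\ell'=Ls_t(\bar\ell+\bar m),\qquad\bar m'=-\kappa\bar m+L\bar\ell,\qquad\bar\ell(0)=\bar m(0)=\sqrt2.
\]
The function $\bar\ell$ is nondecreasing. Therefore
\[
\bar m(t)\le s_t\sqrt2+(1-s_t)\frac L\kappa\bar\ell(t)\le\frac2\kappa\bar\ell(t).
\]
It follows that $\bar\ell'\le\frac6\kappa s_t\bar\ell$, and so $\bar\ell\le\sqrt2\,e^{6/\kappa^2}$. Hence $\ell+m\le\frac3\kappa\bar\ell\le\G$, which is the first claim.

The swap $(x,y)\mapsto(y,x)$ is the orthogonal map $I-2P$, and it commutes with $D_t$ and with $\bar\Gamma$. Since $g_0$ is odd under the swap, so is $g_t$, by uniqueness. In particular $g_t(z-Pz)=0$. The second claim now follows from $\|P\nabla g_t\|\le\G s_t$.
\end{proof}

\section{Regularizing the test function}

Let $D\succeq I$ be a symmetric $n\times n$ matrix and let $r>0$. For $g:\R^n\to\R$ define
\begin{equation}\label{eq:LL}
\tilde g(z):=\inf_\theta\big\{\E\,g(z+\theta)+\mathsf c(\theta)\big\},\qquad
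\mathsf c(\theta):=\frac{\E\|D^{-1}\theta\|^2+\|D^{-1}\E\theta\|^2}{2r},
\end{equation}
where $\theta$ ranges over random vectors taking finitely many values. This is a form of the Lasry--Lions regularization.

\begin{lemma}\label{lem:LL}
Suppose that $g\in C^2(\R^n)$ and $\|D\nabla g\|\le\G$. Then the infimum in \eqref{eq:LL} is attained, $\tilde g$ is differentiable, and $\xi:=D\nabla\tilde g$ is $\frac2r$-Lipschitz. Moreover, if $\theta$ is a minimizer at $z$, then:
\begin{enumerate}
\item[(a)] $g(z)-\frac12\G^2r\le\tilde g(z)\le g(z)$;
\item[(b)] $\|D^{-1}\theta\|\le\frac32\G r$ almost surely, and $\mathsf c(\theta)\le\frac54\G^2r$;
\item[(c)] $\xi(z)=\E\,D\nabla g(z+\theta)$, and in particular $\|\xi(z)\|\le\G$;
\item[(d)] if $\xi$ is differentiable at $z$, then
\[
\E\tr\big(D\nabla^2g(z+\theta)\big)\ge\dv\xi(z)+\frac r4\|\nabla\xi(z)\|_F^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
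\textbf{The case $D=I$.} Let $h(y):=g(y)+\|y\|^2/(2r)$ and $Y:=z+\theta$. Expanding the squares gives
\[
\E\,g(z+\theta)+\mathsf c(\theta)=\E\,h(Y)+\frac{\|\E Y-2z\|^2}{2r}-\frac{\|z\|^2}r.
\]
By Lemma \ref{lem:convex}, the infimum is attained and $\tilde g(z)=h_r(2z)-\|z\|^2/r$, where $h_r$ is convex with $\frac1r$-Lipschitz gradient. Thus $\nabla\tilde g$ is Lipschitz and $-\frac2rI\preceq\nabla^2\tilde g\preceq\frac2rI$ almost everywhere, so its Lipschitz constant is at most $\frac2r$.

For the upper bound in (a), take $\theta=0$. For the lower bound, use $-\G\|\theta\|+\|\theta\|^2/(2r)\ge-\frac12\G^2r$.

For (b), vary one atom of a minimizer. This gives $\theta+\E\theta=-r\nabla g(z+\theta)$ almost surely. Taking expectations, $\|\E\theta\|\le\frac12\G r$, and hence $\|\theta\|\le\frac32\G r$. The bound on $\mathsf c(\theta)$ follows.

For (c) and (d), fix $u,v\in\R^n$. For $a\in\R$, use $\theta+a(u-v)$ as a competitor at the point $z+av$:
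\begin{equation}\label{eq:touch}
\tilde g(z+av)\le\E\,g(z+\theta+au)+\mathsf c\big(\theta+a(u-v)\big).
\end{equation}
Equality holds at $a=0$, so the two sides have the same first derivative there. With $u=v$ this is (c).

Now suppose that $\nabla\tilde g$ is differentiable at $z$. Write $H:=\nabla^2\tilde g(z)$ and $\bar H:=\E\nabla^2g(z+\theta)$, which are symmetric matrices. Comparing second-order terms in \eqref{eq:touch} gives
\[
v^\top Hv\le u^\top\bar Hu+\tfrac2r\|u-v\|^2.
\]
Choose $v=u+\frac r4Hu$. Since $H\succeq-\frac2rI$, the left-hand side is at least $u^\top Hu+(\frac r2-\frac r8)\|Hu\|^2$. The last term on the right equals $\frac r8\|Hu\|^2$. As $u$ is arbitrary,
\begin{equation}\label{eq:matrix}
\bar H\succeq H+\tfrac r4H^2.
\end{equation}

\textbf{General $D$.} The function $\tilde g(D\,\cdot)$ is the regularization of $g(D\,\cdot)$ with the identity matrix. This gives attainment and (a)--(c). It also shows that $\xi(D\,\cdot)$ is $\frac2r$-Lipschitz, and so is $\xi$, because $\|D^{-1}\|\le1$. With $H$ and $\bar H$ defined as above, \eqref{eq:matrix} now holds for the matrices $DHD$ and $D\bar HD$. Equivalently, $\bar H-H\succeq\frac r4HD^2H$. Since $D\succeq I$ and $\bar H-H\succeq0$,
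\[
\tr\big(D(\bar H-H)\big)\ge\tr(\bar H-H)\ge\tfrac r4\|DH\|_F^2.
\]
This is (d), because $\nabla\xi(z)=DH$.
\end{proof}

\section{Proof of Theorem \ref{thm:gaussian}}\label{sec:gaussian}

\begin{proof}
By monotone convergence it suffices to treat bounded sets with $F(A,B)>0$, and we keep the notation of the last three sections. Fix $r_0>0$ and put $r_t:=r_0\sqrt{s_t}$. Let $\tilde g_t$, $\mathsf c_t$ and $\xi_t$ be the objects of Lemma \ref{lem:LL} for $(g,D,r)=(g_t,D_t,r_t)$. That lemma applies by Lemma \ref{lem:test}.

\textbf{Differentiating in time.}
By Lemma \ref{lem:LL}(b), every minimizer at time $t$ satisfies
\begin{equation}\label{eq:theta}
\|\theta\|\le s_t^{-1}\|D_t^{-1}\theta\|\le\tfrac32\G r_t/s_t.
\end{equation}
Locally in $t$, the infimum in \eqref{eq:LL} can therefore be restricted to uniformly bounded $\theta$. Hence $\tilde g_t(z)$ is locally Lipschitz in $(t,z)$.

Consider a point $(t,z)$ at which $\partial_t\tilde g_t(z)$ and $\nabla\xi_t(z)$ exist. For almost every $t$, this is the case for almost every $z$. Let $\theta$ be a minimizer there. The function $\tau\mapsto\E g_\tau(z+\theta)+\mathsf c_\tau(\theta)$ lies above $\tau\mapsto\tilde g_\tau(z)$ and touches it at $\tau=t$. Thus
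\begin{equation}\label{eq:envelope}
\partial_t\tilde g_t(z)=\E\,\mathcal A_tg_t(z+\theta)+\partial_t\mathsf c_t(\theta).
\end{equation}

For fixed $\theta$, the cost $\mathsf c_t(\theta)$ is a nonnegative combination of $1/r_t=e^{\kappa t/2}/r_0$ and $s_t^2/r_t=e^{-3\kappa t/2}/r_0$. So by Lemma \ref{lem:LL}(b),
\[
\partial_t\mathsf c_t(\theta)\ge-\tfrac32\kappa\,\mathsf c_t(\theta)\ge-2\G^2r_t.
\]
In the first term of \eqref{eq:envelope} we replace $\bar\Gamma(z+\theta)$ by $\Gamma(z)$. By \eqref{eq:theta}, these differ by at most $6\G r_t/s_t+2\epsilon$. Using $\|D_t\nabla g_t\|\le\G$ and Lemma \ref{lem:LL}(c),(d), we arrive at
\begin{equation}\label{eq:pointwise}
\partial_t\tilde g_t\ge-s_t\Big[\langle\Gamma,\xi_t\rangle-\dv\xi_t-\frac{r_t}4\|\nabla\xi_t\|_F^2\Big]-8\G^2r_t-2\epsilon\G s_t.
\end{equation}

\textbf{Integrating against $\gamma$.}
The field $\zeta=\frac{r_t}4\xi_t$ is $\frac12$-Lipschitz. Apply Lemma \ref{lem:parts} to it and divide by $r_t/4$:
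\[
\E_\gamma\Big[\langle\Gamma,\xi_t\rangle-\dv\xi_t-\frac{r_t}4\|\nabla\xi_t\|_F^2\Big]\le\frac{4\mathcal E}{r_t}+\frac{\G^2r_t}8.
\]
Since $\gamma$ has a density, we may combine this with \eqref{eq:pointwise}. For almost every $t$,
\[
\E_\gamma\,\partial_t\tilde g_t\ge-\sqrt{s_t}\Big(\frac{4\mathcal E}{r_0}+9\G^2r_0\Big)-2\epsilon\G s_t.
\]

\textbf{Integrating in time.}
We have $\int_0^\infty\sqrt{s_t}\,\dd t=2/\kappa$ and $\int_0^\infty s_t\,\dd t=1/\kappa$. By Fubini's theorem and Lemma \ref{lem:LL}(a), for every $T>0$,
\[
\E_\gamma g_0-\tfrac12\G^2r_0\le\E_\gamma\tilde g_0\le\E_\gamma g_T+\frac2\kappa\Big(\frac{4\mathcal E}{r_0}+9\G^2r_0+\epsilon\G\Big).
\]
By Lemma \ref{lem:test} and the bounded support of $\gamma$, we have $\E_\gamma g_T\to0$ as $T\to\infty$. On $A\times B$ we have $g_0\ge\dist(A,B)-2\epsilon$. Letting $T\to\infty$ and then $\epsilon\to0$ gives
\[
\dist(A,B)\le\frac1\kappa\Big(\frac{8\mathcal E}{r_0}+19\G^2r_0\Big).
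\]
Taking the infimum over $r_0$, we get $\dist(A,B)\le25\G\sqrt{\mathcal E}/\kappa$. Since $F(A,B)=\sqrt{\pi(A)\pi(B)}\,e^{-\mathcal E/2}$, the theorem holds with $c(L)=\kappa^2/(1250\,\G^2)$.
\end{proof}

\section{Proof of main theorem for sampling}

We return to a general step size $\eta$. Let Assumption \ref{as:drift} hold with $L<2$, and set $\sigma:=\eta/\sqrt{c(L)}$. Let $Z:=X+\sigma V$, where $X\sim\pi$ and $V\sim N(0,I_d)$ are independent. The law of $X$ given $Z=z$ is
\[
\pi_z(x)\propto\pi(x)\,e^{-\|x-z\|^2/(2\sigma^2)}.
\]

\subsection{Bounding the flow between arbitrary sets}

\begin{lemma}\label{lem:overlap}
For all sets $A,B$ we have $F(A,B)\le3e^5\,\E\min(\pi_Z(A),\pi_Z(B))$.
\end{lemma}

\begin{proof}
Let $T:=\{z:\pi_z(A)\ge\pi_z(B)\}$ and $\phi(x):=\Prob(x+\sigma V\in T)$. Then
\[
\omega:=\E\min(\pi_Z(A),\pi_Z(B))=\int_A(1-\phi)\,\dd\pi+\int_B\phi\,\dd\pi.
\]
If $T$ or its complement is Lebesgue-null, then $\omega$ equals $\pi(A)$ or $\pi(B)$, and the claim is immediate. Otherwise $0<\phi<1$, and we set $\varphi:=\Phi^{-1}\circ\phi$. By the Neyman--Pearson lemma, among sets of given $N(x,\sigma^2I_d)$-measure, a half-space has the largest $N(y,\sigma^2I_d)$-measure. This gives $\phi(y)\le\Phi(\varphi(x)+\|x-y\|/\sigma)$. Hence $\varphi$ is $\frac1\sigma$-Lipschitz.

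Define $A_0:=A\cap\{\varphi<1\}$ and $A_i:=A\cap\{i\le\varphi<i+1\}$ for $i\ge1$. Define $B_0,B_1,\ldots$ in the same way from $B$ and $-\varphi$. On $A_i$ we have $1-\phi\ge\Phi(-i-1)$, and on $B_i$ we have $\phi\ge\Phi(-i-1)$. Integrating the normal density over $[i+1,i+2]$ shows that $\Phi(-i-1)\ge e^{-1-(i+2)^2/2}\ge e^{-5-i^2}$. Therefore
\[
\pi(A_i),\ \pi(B_i)\le e^{5+i^2}\omega\qquad\text{for all }i\ge0.
\]
For $i,j\ge1$ we have $\dist(A_i,B_j)\ge(i+j)\sigma$. Theorem \ref{thm:gaussian} and our choice of $\sigma$ give
\[
F(A_i,B_j)\le e^5\omega\,e^{(i^2+j^2)/2-(i+j)^2}\le e^5\omega\,e^{-(i^2+j^2)/2}.
\]
Since $\sum_{i\ge1}e^{-i^2/2}<1$, we conclude that
\[
F(A,B)\le\pi(A_0)+\pi(B_0)+\sum_{i,j\ge1}F(A_i,B_j)\le3e^5\omega.\qedhere
\]
\end{proof}

\subsection{Bounding the increments of a function}

\begin{lemma}\label{lem:functions}
Let $X_0\sim\pi$. For every bounded measurable $f$ and $p\in\{1,2\}$,
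\[
\E|f(X_1)-f(X_0)|^p\le12e^5\,\E\inf_{a\in\R}\int|f-a|^p\,\dd\pi_Z.
\]
\end{lemma}

\begin{proof}
By the symmetry of $F$ and Fubini's theorem,
\begin{align*}
\E|f(X_1)-f(X_0)|&=2\int_\R F(\{f>t\},\{f\le t\})\,\dd t,\\
\E|f(X_1)-f(X_0)|^2&=4\iint_{s<t}F(\{f>t\},\{f\le s\})\,\dd s\,\dd t.
\end{align*}
Apply Lemma \ref{lem:overlap} inside these integrals. It remains to check that, for every probability measure $\nu$ and every $a\in\R$,
\begin{align*}
\int_\R\min\big(\nu(f>t),\nu(f\le t)\big)\,\dd t&\le\int|f-a|\,\dd\nu,\\
\iint_{s<t}\min\big(\nu(f>t),\nu(f\le s)\big)\,\dd s\,\dd t&\le\int|f-a|^2\,\dd\nu.
\end{align*}
After translating $f$ we may take $a=0$. In the first line, bound the minimum by its first entry for $t>0$ and by its second entry for $t<0$. In the second line, do the same according to the sign of $s+t$. The result is $\int_0^\infty2t\,[\nu(f>t)+\nu(f\le-t)]\,\dd t=\int f^2\dd\nu$.
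\end{proof}

\begin{remark}
For $p=2$, the expectation on the right-hand side of Lemma \ref{lem:functions} is the Dirichlet form of the proximal sampler \cite{LSTprox} with noise level $\sigma$. So for every target and every $L<2$, this sampler dominates the adjusted chain up to a universal factor.
\end{remark}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:sampling}]
Take $L=1$ and $c_0:=c(1)/2$. Then $M\le1/(2\sigma^2)$, so by Assumption \ref{as:target} each $\pi_z$ is $\frac1{2\sigma^2}$-strongly log-concave. Lemmas \ref{lem:functions} and \ref{lem:poincare}, together with $\E\,\pi_Z=\pi$, give
\[
\E|f(X_1)-f(X_0)|^p\le24e^5(\sqrt2\,\sigma)^p\int\|\nabla f\|^p\,\dd\pi.
\]
This proves \eqref{eq:main} with $C_0:=48e^5/c(1)$. The case $p=2$ gives the bound on $\lambda_K$.

Given $S$ and $\epsilon>0$, apply the case $p=1$ to $f=\max(0,1-\dist(\cdot,S)/\epsilon)$. This function equals $1$ on $S$ and $0$ outside $S_\epsilon$. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so $\|\nabla f\|\le\epsilon^{-1}\mathbf 1_{S_\epsilon\setminus S}$ almost everywhere. Hence
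\begin{equation}\label{eq:cut}
F(S,S^c)\le F(S,S_\epsilon^c)+\pi(S_\epsilon\setminus S)\le(C_0\eta+\epsilon)\,\frac{\pi(S_\epsilon\setminus S)}\epsilon.
\end{equation}
Letting $\epsilon\downarrow0$ gives $F(S,S^c)\le C_0\eta\,\pi^+(S)$, and the bound on $\Psi_K$ follows.
\end{proof}

\begin{remark}
In \cite{MV}, the limit in $\epsilon$ in the definition of the Cheeger constants is taken after the infimum over $S$. Since \eqref{eq:cut} holds for every $S$ and $\epsilon$, our bounds on $\Psi_K$ and $\hat\Psi_K$ hold under that convention too.
\end{remark}

\section{Proof of main theorem for optimization}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
The bound on $\hat\Psi_K(\mathcal V)$ follows from $F(S,S^c)\le C_0\eta\,\pi^+(S)$ by dividing by $\pi(S)$ and taking the infimum over $S\subseteq\mathcal V$. For the stationary chain,
\[
\Prob(X_0\in S,\ X_i\notin S\text{ for some }i\le\mathcal I)\le\sum_{i=1}^{\mathcal I}\Prob(X_{i-1}\in S,\ X_i\notin S)=\mathcal I\,F(S,S^c).
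\]
Conditioning on $X_0\in S$ gives \eqref{eq:escape}. For the last claim, choose $S\subseteq\mathsf S\setminus\mathcal U$ with $\pi^+(S)/\pi(S)\le2\hat\psi_\pi(\mathsf S\setminus\mathcal U)$, and apply \eqref{eq:escape} with $\mathcal I=\lfloor(4C_0\eta\,\hat\psi_\pi(\mathsf S\setminus\mathcal U))^{-1}\rfloor$.
\end{proof}

\section{Proof of Theorem \ref{thm:ula}}

The target is a two-well version of Neal's funnel \cite{Neal}. ULA slightly inflates the variance of the transverse coordinates, and this pushes it toward the wide end of the funnel.

\begin{proof}
\textbf{Defining the target.}
Let $n:=d-1$, $h:=\eta^2$ and $\tau:=10^{-5}h$. Note that $\tau n\to\infty$. For $x=(x_1,x')\in\R\times\R^n$ write
\[
t:=x_1/\sqrt n,\qquad k:=e^{-2t},\qquad\rho:=\|x'\|^2.
\]
Let $W(t):=t^2(1-2t)^2$. This function vanishes at $0$ and $\frac12$ and is symmetric about $\frac14$. It satisfies $W(\frac14)=\frac1{64}$, and $W'\le1$ on $(-\infty,\frac12]$. Define
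\[
U_0(x):=\tfrac12k\rho+nt+\tau nW(t),\qquad U(x):=\chi\,U_0(x)+(1-\chi)\|x\|^2.
\]
Here $\chi\in[0,1]$ is a fixed smooth function of $\|x\|^2/n$, equal to $1$ for $\|x\|\le5\sqrt n$ and to $0$ for $\|x\|\ge6\sqrt n$. Let $S:=\{t<\frac14\}$ and $\mathcal U:=\{t\ge\frac12\}$.

We have $U(x)=n\,u(x/\sqrt n)$, where $u(y)$ is a fixed smooth function of $(y_1,\|y'\|^2,\tau)$ which equals $\|y\|^2$ for $\|y\|\ge6$. Hence $\nabla^jU$ has operator norm $O(n^{1-j/2})$ for $j=2,3,4$. This gives $M=O(1)$. Since $\|v\|\le\sqrt d\,\|v\|_\infty$, it also gives the bounds stated after the theorem.

\textbf{Bounding the boundary measure.}
Let $Z_n:=\int_{\R^n}e^{-\|x'\|^2/2}\dd x'$. Then $\int e^{-U_0}\dd x'=Z_ne^{-\tau nW(t)}$. So under $\pi_0\propto e^{-U_0}$, the variable $t$ has density proportional to $e^{-\tau nW(t)}$, and $x'\sim N(0,e^{2t}I_n)$ given $t$. By Laplace's method, $t$ concentrates near $\{0,\frac12\}$, with $\pi_0(S)=\frac12$ and $\pi_0(\mathcal U)=\frac14+o(1)$. In particular the ball of radius $5\sqrt n$, on which $U=U_0$, has $\pi_0$-mass $1-o(1)$.

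Integrating over $0\le x_1\le1$ shows that $\int e^{-U_0}\dd x\ge Z_n/e$. By convexity of the exponential, $e^{-U}\le e^{-U_0}+e^{-\|x\|^2}$, and $\int e^{-\|x'\|^2}\dd x'=2^{-n/2}Z_n$. It follows that $\int|e^{-U}-e^{-U_0}|\,\dd x=o(\int e^{-U_0}\dd x)$. Therefore $\|\pi-\pi_0\|_{\mathrm{TV}}=o(1)$, and
\[
\pi^+(S)=\int\pi(\tfrac14\sqrt n,x')\,\dd x'=O(e^{-\tau n/64}+2^{-n/2})=O(e^{-\tau n/64}).
\]
The claim about MALA now follows from \eqref{eq:escape}, provided $c$ is small enough.

\textbf{Bounding the radius along ULA.}
Let $\mathcal R:=\{-3<t<\frac12,\ \frac n{1000}\le\rho\le4n\}$. On a neighborhood of $\mathcal R$ we have $U=U_0$, and on $\mathcal R$ we have $e^{-1}\le k\le e^6$. One ULA step from $x\in\mathcal R$, with Gaussian noise $(V_1,V')$, leads to a point $x^+$ with
\begin{align}
\rho^+-\rho&=-hk\big(1-\tfrac{hk}4\big)\rho+2\sqrt h\big(1-\tfrac{hk}2\big)\langle x',V'\rangle+h\|V'\|^2,\label{eq:rho}\\
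2n(t^+-t)&=hk\rho-hn-h\tau nW'(t)+2\sqrt{hn}\,V_1.\label{eq:t}
\end{align}
Let $\mathcal I:=\lceil6/(h\tau)\rceil$, which is $O(h^{-2})=O(n^2)$. By Gaussian tail bounds and a union bound, the inequalities
\[
|\langle x',V'\rangle|\le\tfrac1{100}\sqrt{hn}\,\|x'\|,\qquad\big|\|V'\|^2-n\big|\le\tfrac n{100}
\]
hold in each of the first $\mathcal I$ steps, except with probability $O(\mathcal Ie^{-\Omega(hn)})$. This is $o(1)$ if $C$ is large enough.

On this event, for a step from $\mathcal R$, \eqref{eq:rho} shows that $\rho^+-\rho$ is within $hn/20$ of $h(n-k(1-\frac{hk}4)\rho)$. If $c$ is small enough, this has three consequences: $|\rho^+-\rho|\le n/1000$; $\rho^+<\rho$ when $\rho\ge3.5n$; and $\rho^+>\rho$ when $\rho\le n/500$. Hence every such step ends with $\frac n{1000}\le\rho^+\le4n$.

\textbf{Bounding the hitting time of ULA.}
Let $\Theta:=\rho+2nt$. Adding \eqref{eq:rho} and \eqref{eq:t}, a step from $x\in\mathcal R$ satisfies
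\[
\E[\Theta^+-\Theta\mid x]=\tfrac14h^2k^2\rho-h\tau nW'(t)\ge\frac{h^2n}{4000e^2}-h\tau n\ge h\tau n,\qquad
\Var(\Theta^+\mid x)=O(hn).
\]
With probability $1-o(1)$, the starting point has $|t|\le\frac1{10}$ and $\frac n2\le\rho\le2n$. It then lies in $\mathcal R$ and has $\Theta\ge0$.

Let $T$ be the exit time from $\mathcal R$ and $T':=\min(T,\mathcal I)$. The martingale part of $\Theta$ at time $T'$ has variance $O(hn\mathcal I)=O(n/\tau)=o(n^2)$. By Chebyshev's inequality, with probability $1-o(1)$,
\[
\Theta(X_{T'})\ge h\tau n\,T'-n/2.
\]
Since $\Theta\le5n$ on $\mathcal R$ and $h\tau n\mathcal I\ge6n$, this forces $T\le\mathcal I$. At time $T$ we still have $\frac n{1000}\le\rho\le4n$, so either $t\le-3$ or $t\ge\frac12$. The first case would give $\Theta(X_T)\le-2n$, contradicting the last display. Hence $X_T\in\mathcal U$.
\end{proof}

\section{Proof of Theorem \ref{thm:large}}

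\begin{proof}
Fix a smooth even function $u$ with $u(s)=\frac12(|s|-1)^2$ for $|s|\ge\frac12$ and $u\ge\frac18$ on $[-\frac12,\frac12]$. Fix a smooth even $\chi\ge0$, supported in $[-\frac12,\frac12]$, with $\chi(0)=1$. Let
\[
U(x):=R^2(u+\Lambda\chi)(x/R).
\]
Then $|U''|=O(\Lambda)$ and $\int e^{-U}\ge1$. Hence $\pi^+(S)$, which is the density at $0$, is at most $e^{-\Lambda R^2}$. Let $J:=[-\frac32R,-\frac12R]$, and note that $\pi(S\setminus J)\to0$ as $R\to\infty$.

The proposal from $x\in J$ is $N(-R,2)$, and the proposal from $y\in[R-1,R+1]$ is $N(R,2)$. For such a pair we have $|y+R|\le\frac52R$, $|x-R|\le\frac52R$ and $U(x)-U(y)\ge-\frac12$. The density of an accepted move from $x$ to $y$ is therefore
\[
\min\big(q(x,y),\,e^{U(x)-U(y)}q(y,x)\big)=\Omega(e^{-25R^2/16}).
\]
So for large $R$, each step from $J$ leaves $S$ with probability at least $e^{-2R^2}$.

Let $T$ be the exit time from $S$. The expected number of times $i<T$ with $X_i\in J$ is at most $e^{2R^2}$. The law of $X_0$ is at most $2\pi$, and by stationarity so is the law of each $X_i$. Counting the first $\mathcal I$ steps according to whether they start in $J$ or in $S\setminus J$, we get
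\[
\mathcal I\,\Prob(T>\mathcal I)\le e^{2R^2}+2\,\mathcal I\,\pi(S\setminus J).
\]
Taking $\mathcal I=\lfloor e^{3R^2}\rfloor$ completes the proof.
\end{proof}

\appendix
\section{Standard facts}

\begin{lemma}[Kolmogorov equation; see {\cite[Chapters 5 and 6]{Friedman}}]\label{lem:kolmogorov}
Let $\mathcal A_tg=\tr(\Sigma_t\nabla^2g)-\langle\Sigma_t\beta,\nabla g\rangle$, where $\Sigma_t\succ0$ is smooth in $t$ and constant in space. Let the vector field $\beta$ and the function $g_0$ be smooth with bounded derivatives of all positive orders. Then $\partial_tg_t=\mathcal A_tg_t$ has a unique solution of at most linear growth. It is smooth, and its spatial derivatives of positive order are bounded, locally uniformly in $t$.

Moreover, let $f_t$ be a smooth solution of $\partial_tf_t=\mathcal A_tf_t-af_t+h_t$ with $a\ge0$ constant, where $f_t$, $h_t$ and the spatial derivatives of $f_t$ are bounded, locally uniformly in $t$. Then the Feynman--Kac formula gives
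\begin{equation}\label{eq:duhamel}
\sup|f_t|\le e^{-at}\sup|f_0|+\int_0^te^{-a(t-\tau)}\sup|h_\tau|\,\dd\tau.
\end{equation}
\end{lemma}

\begin{lemma}[convex and Moreau envelopes; see {\cite[Chapters X and XV]{HUL}}]\label{lem:convex}
Let $h:\R^n\to\R$ be continuous, with $h(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. Its convex envelope satisfies $\conv h(y)=\min\{\E h(Y):\E Y=y\}$, and the minimum is attained by a random vector with at most $n+1$ values. For $r>0$, the minimum in
\[
h_r(p):=\min_y\Big\{\conv h(y)+\frac{\|y-p\|^2}{2r}\Big\}
\]
is attained, and $h_r$ is convex with $\frac1r$-Lipschitz gradient.
\end{lemma}

\begin{lemma}[Poincar\'e inequalities \cite{BrascampLieb,BakryLedoux}]\label{lem:poincare}
Let $\nu\propto e^{-h}$ be a probability density on a convex subset of $\R^d$, where $h(x)-\frac m2\|x\|^2$ is convex and $m>0$. Then for every bounded Lipschitz $f$ and $p\in\{1,2\}$,
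\[
\inf_{a\in\R}\int|f-a|^p\,\dd\nu\le2\,m^{-p/2}\int\|\nabla f\|^p\,\dd\nu.
\]
\end{lemma}

\begin{thebibliography}{99}
\small

\bibitem{ALL} O.~Alvarez, J.-M.~Lasry and P.-L.~Lions. Convex viscosity solutions and state constraints. \emph{J. Math. Pures Appl.} 76, 1997.

\bibitem{ALPW} C.~Andrieu, A.~Lee, S.~Power and A.~Q.~Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. arXiv:2211.08959.

\bibitem{BakryLedoux} D.~Bakry and M.~Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 1996.

\bibitem{BMNW} A.~S.~Bandeira, A.~Maillard, R.~Nickl and S.~Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001.

\bibitem{Barbour} A.~D.~Barbour. Stein's method for diffusion approximations. \emph{Probab. Theory Related Fields} 84, 1990.

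\bibitem{BHM} J.-F.~Bony, F.~H\'erau and L.~Michel. Tunnel effect for semiclassical random walks. \emph{Anal. PDE} 8, 2015.

\bibitem{BrascampLieb} H.~J.~Brascamp and E.~H.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.

\bibitem{Carne} T.~K.~Carne. A transmutation formula for Markov chains. \emph{Bull. Sci. Math.} 109, 1985.

\bibitem{CG} Y.~Chen and K.~Gatmiry. A simple proof of the mixing of Metropolis-adjusted Langevin algorithm under smoothness and isoperimetry. arXiv:2304.04095.

\bibitem{Chewi} S.~Chewi, C.~Lu, K.~Ahn, X.~Cheng, T.~Le~Gouic and P.~Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. arXiv:2012.12810.

\bibitem{Davies} E.~B.~Davies. Heat kernel bounds, conservation of probability and the Feller property. \emph{J. Anal. Math.} 58, 1992.

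\bibitem{DLM} P.~Diaconis, G.~Lebeau and L.~Michel. Geometric analysis for the Metropolis algorithm on Lipschitz domains. \emph{Invent. Math.} 185, 2011.

\bibitem{Transfer} \emph{A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains.} arXiv:2612.42881.

\bibitem{Friedman} A.~Friedman. \emph{Stochastic Differential Equations and Applications}, Vol.~1. Academic Press, 1975.

\bibitem{HUL} J.-B.~Hiriart-Urruty and C.~Lemar\'echal. \emph{Convex Analysis and Minimization Algorithms II}. Springer, 1993.

\bibitem{LL} J.-M.~Lasry and P.-L.~Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55, 1986.

\bibitem{Ledoux94} M.~Ledoux. A simple analytic proof of an inequality by P.~Buser. \emph{Proc. Amer. Math. Soc.} 121, 1994.

\bibitem{Ledoux04} M.~Ledoux. Spectral gap, logarithmic Sobolev constant, and geometric bounds. \emph{Surveys in Differential Geometry} IX, 2004.

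\bibitem{LSTlower} Y.~T.~Lee, R.~Shen and K.~Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.

\bibitem{LSTprox} Y.~T.~Lee, R.~Shen and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.

\bibitem{LZ} T.~J.~Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 1988.

\bibitem{MPS} O.~Mangoubi, N.~S.~Pillai and A.~Smith. Does Hamiltonian Monte Carlo mix faster than a random walk on multimodal densities? arXiv:1808.03230.

\bibitem{MV} O.~Mangoubi and N.~K.~Vishnoi. Nonconvex sampling with the Metropolis-adjusted Langevin algorithm. arXiv:1902.08452.

\bibitem{Marton} K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24, 1996.

\bibitem{Neal} R.~M.~Neal. Slice sampling. \emph{Ann. Statist.} 31, 2003.

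\bibitem{Qin} Q.~Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847.

\bibitem{Talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.

\bibitem{Varopoulos} N.~Th.~Varopoulos. Long range estimates for Markov chains. \emph{Bull. Sci. Math.} 109, 1985.

\bibitem{WSC} K.~Wu, S.~Schmidler and Y.~Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. arXiv:2109.13055.

\bibitem{ZLC} Y.~Zhang, P.~Liang and M.~Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. \emph{COLT}, 2017.

\end{thebibliography}

\end{document}
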